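# Minimax Rates in High-dimensional Measurement Error Models for Lipschitz Loss under Known Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Available error bounds for sparse estimation under a Lipschitz loss with noisy covariates require the noise variance to vanish, and they have the same form for the logistic, smooth hinge and smoothed quantile losses. We determine the best attainable accuracy when the covariates are standard normal and the errors are independent $N(0,\sigma^2I)$, with $\sigma$ known and bounded. The target is a $k$-sparse population minimizer in a ball of radius $r$ on which the risk is strongly convex. No response model is assumed. For every convex Lipschitz loss with bounded second derivative that meets a nondegeneracy condition, we identify the minimax risk up to constants, uniformly in $n,p,k$ and $\sigma$. Write $N=n/\{k\log(ep/k)\}$. For fixed $\sigma$, the logistic loss has rate $N^{-1/2}$. The quantile loss smoothed by a Gaussian kernel of bandwidth $h<\sigma r$ has rate $N^{-\alpha}$ up to logarithms, with $\alpha<1/2$. The smooth hinge loss has rate $\exp\{-(A+o(1))\sqrt{\log N}\}$. We give $\alpha$ and $A$ in closed form. For the smooth hinge loss with parameter $s$, the noiseless rate is lost at the sharp threshold $\sigma^2=4s^2/(r^2\log N)$.

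*Keywords:* Classification; Hermite functions; Lipschitz loss; measurement error models; minimax lower bounds.

## 1 Introduction

Covariates in imaging and genomic studies are numerous and are seldom recorded exactly. For sparse linear regression the consequences are well understood. The matrix uncertainty selector (Rosenbaum and Tsybakov, 2010) tolerates small errors of unknown distribution. Corrected estimators (Loh and Wainwright, 2012) keep the noiseless dependence on $n$, $p$ and $k$ at a fixed, known noise level. Minimax bounds were given by Belloni et al. (2017).

Ma and Kundu (2022) extended the matrix uncertainty selector to smooth Lipschitz losses. Their examples are the logistic loss, the smooth hinge loss and the conquer loss of He et al. (2023). They take Gaussian covariates and errors, and define the target $\beta^*$ as the population risk minimizer. Up to a curvature factor, their $L_2$ bound for all three losses is of order
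$$\sqrt{k\log p/n}+\sigma\sqrt{k\log n}\,\|\beta^*\|_1 ,$$
under the assumption $n\sigma^2=O(1)$. The linear case suggests that knowing the noise distribution should remove both the second term and the assumption.

Work in low dimensions gives reasons for caution. Exactly unbiased corrections for normal errors require entire functions (Stefanski, 1989), and Wang et al. (2012) smooth the check loss before correcting it. Butucea and Taupin (2008) obtained parametric, slower polynomial and subpolynomial upper bounds for least squares with one noisy covariate. Pensky (2017) proved such rates optimal, up to logarithms, for linear functionals of a deconvolution density in a Sobolev ball. Kim and Sen (2026) found polynomial rates for Gaussian-smoothed priors. These results do not determine the minimax risk for a sparse risk minimizer. The exponents they suggest also turn out to be too pessimistic when the covariate is Gaussian.

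In this article we determine that risk for isotropic Gaussian covariates and errors. Our contributions are:

1. A formula for the minimax risk, exact up to constants, for a general class of losses.
2. Its evaluation for the three losses above, which fall into three different regimes.
3. Sharp noise thresholds for keeping the noiseless rate.

The lower bounds apply to every estimator. They therefore persist when the covariances are general or the noise distribution is unknown. The upper bounds use isotropy and knowledge of $\sigma$.

Several tools are borrowed. Hellinger moduli are due to Donoho and Liu (1991). Lemma 2.1.1 adapts the duality arguments of Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Hermite functions and Mehler's formula appear in lower bounds for normal mixtures in Kim (2014) and Polyanskiy and Wu (2021). The link between Hermite coefficients and strips of analyticity goes back to Hille (1940). Gradient descent with robust means of fresh batches follows Prasad et al. (2020).

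Section 2 states the results, Section 3 describes the estimator, and Section 4 discusses the scope. Proofs are in the Appendix.

## 2 Minimax Rates with Lipschitz Losses

We observe $n$ independent copies of $(w,y)$, where
$$w=x+u,\qquad x\sim N(0,I_p),\qquad u\sim N(0,\sigma^2I_p),\qquad 0<\sigma\le\sigma_0 .$$
The error $u$ is independent of $(x,y)$, and $y$ takes values in a Borel set $\mathcal Y\subset\mathbb R$. For a measurable loss $f(t,y)$, primes denote derivatives in $t$. A law $P$ of $(x,y)$ has risk $E\{f(\langle x,\beta\rangle,y)-f(0,y)\}$, with gradient $S_P(\beta)=E\{f'(\langle x,\beta\rangle,y)x\}$.

**Definition 2.1.** Fix $r,\mu>0$. The class $\mathcal P$ consists of the laws with $x\sim N(0,I_p)$ whose risk has a $k$-sparse minimizer $\beta^*$ with $\|\beta^*\|_2\le r$, and which satisfy
$$E\{f''(\langle x,\beta\rangle,y)xx^T\}\succeq\mu I_p\quad\text{for all }\|\beta\|_2\le r. \tag{1}$$
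The minimax risk is $\mathcal R=\inf_{\hat\beta}\sup_{P\in\mathcal P}E\|\hat\beta-\beta^*\|_2$.

Let $\mathcal Q$ be the set of laws of a pair $(t,y)$ with $t\sim N(0,1)$. We make two assumptions.

*(B1)* $f(\cdot,y)$ is convex and twice differentiable, with $|f'|\le L$ and $f''\le M$.

*(B2)* Some $Q_0\in\mathcal Q$ has $E_{Q_0}\{tf'(rt,y)\}<0$, and in every dimension the law with $y\mid x\sim Q_0(\cdot\mid x_1)$ satisfies (1) with $2\mu$ in place of $\mu$.

Assumption (B2) says that $r$ and $\mu$ are not at the limits of what the loss allows. Our examples are listed below, with $\Phi$ the standard normal distribution function.

| Loss | $\mathcal Y$ | $f'(t,y)$ |
|---|---|---|
| Logistic | $\{0,1\}$ | $e^t/(1+e^t)-y$ |
| Conquer with Gaussian kernel, bandwidth $h$, level $\tau_0$ | $\mathbb R$ | $\Phi\{(t-y)/h\}-\tau_0$ |
| Smooth hinge, $\frac12(1-yt)+\frac12\sqrt{(1-yt)^2+s^2}$ | $\{-1,1\}$ | $-\frac y2+\frac{t-y}{2\sqrt{(t-y)^2+s^2}}$ |

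All three satisfy (B1) and (B2) for every $r$ and all sufficiently small $\mu$ (Appendix A.1). We fix such a $\mu$ when treating them.

Throughout, $2\le k\le p$ and $N=n/\{k\log(ep/k)\}\ge2$. Unless stated otherwise, the constants $c,C$ and those in $\asymp$ depend only on $f,r,\mu$ and $\sigma_0$.

### 2.1 Case with a General Loss

Given $Q\in\mathcal Q$, let $z=t+\sigma\xi$ with $\xi$ an independent standard normal variable. Write $H(Q_1,Q_2)^2=\int(\sqrt{q_1}-\sqrt{q_2})^2$, where $q_i$ is the density of the *noisy* pair $(z,y)$ under $Q_i$ with respect to a common dominating measure. For a function $g(t,y)$, define
$$\Omega(g,\varepsilon)=\sup\{E_{Q_1}g-E_{Q_2}g:\ Q_1,Q_2\in\mathcal Q,\ H(Q_1,Q_2)\le\varepsilon\}.$$
With $g_b(t,y)=f'(bt,y)$, put
$$\Omega_0=\sup_{0\le b\le r}\Omega(g_b,N^{-1/2}),\qquad \Omega_1=\sup_{0\le b\le r}\Omega(tg_b,n^{-1/2}).$$
The first lemma turns these moduli into approximately corrected scores.

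**Lemma 2.1.1.** *Assume (B1). Let $g$ be $g_b$ or $tg_b$, and suppose $\Omega(g,\varepsilon)\le A$ with $A>0$. There is a bounded function $G(z,y)$ such that, for all $Q_1,Q_2\in\mathcal Q$,*
$$E_{Q_1}(g-G)-E_{Q_2}(g-G)\le4A,\qquad E_{Q_1}G^2\le3A^2/\varepsilon^2 .$$

Such scores lead to an optimal estimator in every dimension.

**Theorem 2.1.1.** *Under (B1) and (B2),*
$$\mathcal R\asymp\Omega_0+\Omega_1,\qquad\text{and}\qquad \Omega_0\ge cN^{-1/2}.$$

The term $\Omega_0$ comes from the direction of $\beta^*$ and involves the dimension only through $N$. The term $\Omega_1$ comes from the length of $\beta^*$, for which the whole sample is available.

### 2.2 Cases with Logistic, Conquer and Smooth Hinge Losses

Define $\theta>0$ and $\lambda>1$ by
$$\cosh\theta=1+\sigma^2,\qquad \lambda^2=\coth\theta .$$
Let $\mathfrak h_j$ be the orthonormal Hermite functions, with $\mathfrak h_0(x)=\pi^{-1/4}e^{-x^2/2}$, and let $\psi_j(t)=\sqrt\lambda\,\mathfrak h_j(\lambda t)$. For $t\sim N(0,1)$, put
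$$c_j=\sup_{0\le b\le r}\ \sup_{y,y'\in\mathcal Y}\big|E[\{g_b(t,y)-g_b(t,y')\}\psi_j(t)]\big|,\qquad m_j=\min\{1,e^{\theta j/2}N^{-1/2}\}.$$

**Lemma 2.2.1.** *Under (B1) and (B2),*
$$c\lambda^{-1/2}\sup_{j\ge0}c_jm_j\le\mathcal R\le C\sum_{j\ge0}(j+1)c_jm_j .$$

Only differences between responses enter, because the law of $x$ is known. For the logistic loss these differences are constant.

**Theorem 2.2.1.** *For the logistic loss, $\mathcal R\asymp N^{-1/2}$ uniformly in $0<\sigma\le\sigma_0$.*

For the conquer loss, the rate depends on whether the bandwidth exceeds the noise level of the linear predictor.

**Theorem 2.2.2.** *Consider the conquer loss with Gaussian kernel. Fix $\sigma$, and let the constants depend on it. If $h>\sigma r$, then $\mathcal R\asymp N^{-1/2}$. If $h\le\sigma r$, then*
$$\frac{cN^{-\alpha}}{\log N}\le\mathcal R\le CN^{-\alpha}(\log N)^{9/4},\qquad \alpha=\frac1\theta\operatorname{artanh}\Big(\frac{h^2\coth\theta}{h^2+r^2}\Big).$$
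*Here $\alpha=1/2$ when $h=\sigma r$, and $\alpha<1/2$ when $h<\sigma r$.*

For the smooth hinge loss, no polynomial rate is possible at a fixed noise level.

**Theorem 2.2.3.** *Consider the smooth hinge loss with parameter $s>0$.*

*(a) As $N\to\infty$, uniformly in $0<\sigma\le\sigma_0$,*
$$\log\frac1{\mathcal R}=(1+o(1))\min\Big\{\frac{\log N}2,\ \frac sr\sqrt{\frac{2\log N}{\theta\tanh\theta}}\Big\}.$$

*(b) Fix $\delta\in(0,1)$. If $\sigma^2\log N\le(1-\delta)4s^2/r^2$, then $\mathcal R\asymp N^{-1/2}$, with constants that also depend on $\delta$. If $\sigma^2\log N\ge(1+\delta)4s^2/r^2$, then $\mathcal R\ge N^{-1/(2\sqrt{1+\delta})+o(1)}$.*

**Remark 2.2.1.** The Fourier rates of Butucea and Taupin (2008) and Pensky (2017) suggest the exponent $h^2/(2\sigma^2r^2)$ in Theorem 2.2.2, and $(s/r)\sqrt{\log N}/\sigma$ in Theorem 2.2.3. For fixed $\sigma$, and $h<\sigma r$, the true exponents are strictly larger. Indeed, $\theta\tanh\theta<2\sigma^2$. Also, $\alpha$ is strictly concave in $h^2/r^2\in[0,\sigma^2]$, with endpoint values $0$ and $1/2$. For example, $\sigma=r=1$ and $h=1/2$ give $\alpha\approx0.179$, against $0.125$.

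**Remark 2.2.2 (Sign consistency).** Take the smooth hinge loss, fixed $\sigma$, $k=2$ and large $N$. The proof produces laws in $\mathcal P$ whose nonzero coefficients all exceed $\exp(-C_\sigma\sqrt{\log N})$ in absolute value. Every estimator of the sign vector errs with probability at least $1/4$ on one of them. Hence no minimum signal condition of the form $N^{-a}$, $a>0$, can give sign consistency over $\mathcal P$.

## 3 Computations

Apply Lemma 2.1.1 to $(g_b,N^{-1/2},\Omega_0)$ and to $(tg_b,n^{-1/2},\Omega_1)$, and call the resulting functions $G^0_b$ and $G^1_b$. Since $|g_b-g_{b'}|\le M|b-b'||t|$, we may take them piecewise constant in $b$, at the cost of replacing $4A$ by $5A$. They do not depend on the data. Once they are available, the estimator makes a single pass through the sample.

Let $m$ be the smallest odd integer that is at least $3\log(ep/k)$, and set
$$\gamma=1-\frac{\mu}{2M},\qquad n_i=\Big\lfloor\frac{(1-\gamma)\gamma^in}{m}\Big\rfloor,\qquad V=3(1+\sigma^2)N\Omega_0^2,\qquad T_i=2e\sqrt{V/n_i}.$$
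Let $I$ be the number of indices $i\ge0$ with $n_i\ge1$. Start from $\beta=0$, and repeat the following steps for $i=I-1,\dots,0$.

1. Write $\beta=bv$ with $b=\|\beta\|_2$ and $\|v\|_2=1$, taking $v=e_1$ if $b=0$. Take $m$ unused blocks of $n_i$ observations. For each observation put $z=\langle v,w\rangle$ and $w_\perp=w-zv$.
2. Let $\hat S_0$ be the coordinatewise median of the block means of $G_b^0(z,y)w_\perp$.
3. Let $\hat S_1$ be the mean of $G_b^1(z,y)$ over all $m$ blocks, plus the constant $E_{Q_0}(tg_b-G_b^1)$.
4. Soft-threshold $\beta-(\hat S_0+\hat S_1v)/M$ at level $T_i/M$. Project the result onto the Euclidean ball of radius $r$ to obtain the new $\beta$.

The last iterate attains the upper bound of Theorem 2.1.1.

## 4 Discussions

In the isotropic Gaussian model with known $\sigma$, the assumption $n\sigma^2=O(1)$ can be relaxed considerably while keeping the noiseless rate. The logistic loss allows any bounded $\sigma$. The Gaussian conquer loss allows fixed $\sigma<h/r$, and the smooth hinge loss allows $\sigma^2$ up to about $4s^2/(r^2\log N)$. No estimator can go beyond the last two limits.

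The lower bounds use the definition of $\beta^*$ as a risk minimizer, with no model for $y$ given $x$. A correctly specified response model may permit faster rates. The upper bounds extend to any known error covariance $\Sigma_u\preceq\sigma^2I$, by adding independent noise to $w$. We have not determined the exact exponents for a general covariate covariance.

## Appendix: Proofs

We write $E_i$ for $E_{Q_i}$, $\varphi$ for the standard normal density, and $\varphi_a$ for the $N(0,a)$ density.

### A.1 Preliminaries

*The three losses.* Assumption (B1) is immediate. For (B2), define $Q_0$ by $y=\mathbf 1\{t>0\}$ for the logistic loss, $y=2rt$ for the conquer loss, and $y=\operatorname{sign}t$ for the smooth hinge loss. In each case $E\{tf'(rt,y)\}<0$.

Since $f''$ is positive and continuous, there is $a>0$ such that $\min_{|t|\le2r}f''(t,y)\ge a$ with probability at least $3/4$. For $\|\beta\|_2\le r$ and a unit vector $v$, the events $|\langle x,\beta\rangle|\le2r$ and $|\langle x,v\rangle|\ge0.3$ also have probability at least $3/4$. The matrix in (1) is therefore at least $(0.09a/4)I_p$.

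*Two inequalities.* By Cauchy–Schwarz, any $G(z,y)$ satisfies
$$|E_1G-E_2G|\le H(Q_1,Q_2)\,(2E_1G^2+2E_2G^2)^{1/2}. \tag{2}$$
Next, let $Q_1,Q_2,Q_3\in\mathcal Q$ and $\chi^2=\int(q_1-q_2)^2/q_3<\infty$. Put $a=\min(1/2,\varepsilon/\chi)$. The two mixtures $aQ_i+(1-a)Q_3$, $i=1,2$, have $H^2\le a^2\chi^2/\{4(1-a)\}\le\varepsilon^2$. Hence
$$E_1g-E_2g\le\max(2,\chi/\varepsilon)\,\Omega(g,\varepsilon). \tag{3}$$

The choice $Q_3=(Q_1+Q_2)/2$ has $\chi\le2$. Thus $\Omega(g,\varepsilon)\ge\varepsilon(E_1g-E_2g)/2$ for $\varepsilon\le1$ and all $Q_1,Q_2$.

If $E_Qg_r$ or $E_Q(tg_r)$ were constant on $\mathcal Q$, then $f'$ would not depend on $y$. Monotonicity of $f'$ would give $E\{tf'(rt,y)\}\ge0$, contradicting (B2). Therefore $\Omega_0\ge cN^{-1/2}$ and $\Omega_1>0$.

### A.2 Proof of Lemma 2.1.1

The functions $g(\cdot,y)$ are equicontinuous on compact sets and bounded by $L(1+|t|)$. By the Arzelà–Ascoli theorem, there are a finite set $\mathcal Y_0\subset\mathcal Y$ and a measurable map $y\mapsto[y]\in\mathcal Y_0$ with
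$$E\sup_y|g(t,y)-g(t,[y])|\le A/2 .$$
The laws in $\mathcal Q$ supported on $\mathbb R\times\mathcal Y_0$ form a convex, weakly compact set. For three such laws and a bounded continuous $G$, put
$$\Psi=E_1(g-G)-E_2(g-G)+\frac{\varepsilon^2}{A}E_3G^2 .$$
This is affine and continuous in $(Q_1,Q_2,Q_3)$, and convex and continuous in $G$. The variational formula $\chi^2=\sup_G\{2(E_1G-E_2G)-E_3G^2\}$ and (3) give
$$\inf_G\Psi=E_1g-E_2g-\frac{A\chi^2}{4\varepsilon^2}\le A\sup_{a\ge0}\{\max(2,a)-a^2/4\}=2A .$$
When $\chi=\infty$ the infimum is $-\infty$, so the bound still holds.

By Sion's minimax theorem, a single $G$ has $\Psi\le3A$ for all triples. Taking $Q_1=Q_2$ gives $E_3G^2\le3A^2/\varepsilon^2$. Dropping the last term of $\Psi$ gives $E_1(g-G)-E_2(g-G)\le3A$. The function $G(z,[y])$ then satisfies the lemma. ∎

### A.3 Proof of Theorem 2.1.1

#### Upper bound

Condition on the current iterate $\beta=bv$. Put $t=\langle v,x\rangle$, $x_\perp=x-tv$ and $u_\perp=w_\perp-x_\perp$. Then
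$$S_P(\beta)=E(tg_b)\,v+E(g_bx_\perp).$$
Reweighting $P$ by a nonnegative function of $x_\perp$ with mean one leaves $t$ standard normal. The reweighted law of $(t,y)$ therefore lies in $\mathcal Q$. We use this twice.

First, $u_\perp$ is centered and independent of $(x,z,y)$, so $E(G_b^0w_\perp)=E(G_b^0x_\perp)$. Reweight by the positive and negative parts of $\langle v',x\rangle$, for each unit vector $v'\perp v$. Lemma 2.1.1 gives
$$\|E(G^0_bw_\perp)-E(g_bx_\perp)\|_2\le5\Omega_0 .$$
Second, reweighting by the square of a coordinate of $x_\perp$ shows that each coordinate of $G^0_bw_\perp$ has second moment at most $V$. Lemma 2.1.1 also gives directly
$$E|\hat S_1-E(tg_b)|\le5\Omega_1+\Omega_1\sqrt{3n/(mn_i)} .$$

Let $Z=\hat S_0-E(G^0_bw_\perp)$. If $|Z_l|>a$, then at least half of the block means deviate by more than $a$. Chebyshev's inequality yields
$$\Pr(|Z_l|>a)\le2^m\{V/(n_ia^2)\}^{m/2}=e^{-m}(T_i/a)^m .$$
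Integrating gives $E(|Z_l|-T_i)_+^2\le e^{-m}T_i^2\le kT_i^2/p$.

Soft-thresholding $\beta^*-Z/M$ at level $T_i/M$ leaves an error of at most
$$\{2T_i\mathbf 1(\beta_l^*\ne0)+(|Z_l|-T_i)_+\}/M$$
in coordinate $l$. The expected Euclidean error is thus at most $3\sqrt k\,T_i/M$.

By (1) and (B1), $\|\beta-S_P(\beta)/M-\beta^*\|_2\le\gamma\|\beta-\beta^*\|_2$. Soft-thresholding and projection are nonexpansive, and $n_i\ge(1-\gamma)\gamma^in/(2m)$. So the next iterate $\beta^+$ satisfies
$$E\|\beta^+-\beta^*\|_2\le\gamma\|\beta-\beta^*\|_2+C\gamma^{-i/2}(\Omega_0+\Omega_1).$$
Step $i$ is followed by $i$ further steps. The final risk is therefore at most
$$\gamma^Ir+C(\Omega_0+\Omega_1)\sum_{i\ge0}\gamma^{i/2}.$$
Since $\gamma^I<m/\{(1-\gamma)n\}\le C/N\le C\Omega_0$, the upper bound follows.

#### Lower bound

Write $E_{Q_0}\{tf'(rt,y)\}=-4\delta_0$. For $\eta\in[0,1]$, define
$$B_\eta(\cdot\mid t)=\eta Q_0(\cdot\mid t)+(1-\eta)Q_0(\cdot\mid-t).$$
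The map $b\mapsto tf'(bt,y)$ is nondecreasing, so
$$E_{B_1}(tg_b)\le-4\delta_0,\qquad E_{B_0}(tg_b)\ge4\delta_0\qquad\text{for }|b|\le r. \tag{4}$$
Fix
$$\rho=\min\Big\{\frac1{4M},\frac r{4L},\frac{\delta_0}{2LM}\Big\},\qquad 0<\kappa\le\min\Big\{\frac12,\frac{\delta_0}L,\frac{\mu\rho}2\Big\}.$$
Every law constructed below gives weight $1-\kappa\ge1/2$ to $B_\eta(\cdot\mid x_1)$. It therefore satisfies (1), by (B2).

*The term $\Omega_0$.* Take $b\in[0,r]$ and $Q_1,Q_2$ with $H\le N^{-1/2}$ and $d=E_1g_b-E_2g_b>0$. Note that $d\le2L$. Put $b_1=b-\rho d$. Then
$$|b_1|\le r-\rho d,\qquad d'=E_1g_{b_1}-E_2g_{b_1}\in[d/2,3d/2].$$
For a $(k-1)$-sparse unit vector $\nu\perp e_1$, define
$$P_{\nu,\eta}(\cdot\mid x)=(1-\kappa)B_\eta(\cdot\mid x_1)+\kappa\mathbf 1\{\langle\nu,x\rangle>0\}Q_1(\cdot\mid x_1)+\kappa\mathbf 1\{\langle\nu,x\rangle\le0\}Q_2(\cdot\mid x_1).$$

We choose $\eta$ so that the minimizer lies on the segment $b_1e_1+b_2\nu$, $-\rho d\le b_2\le0$. This segment is inside the ball of radius $r$. By independence, the gradient on it lies in the span of $e_1$ and $\nu$.

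The $e_1$ component of the gradient is affine in $\eta$. By (4), $M|b_2|\le\delta_0$ and $\kappa L\le\delta_0$, it is positive at $\eta=0$ and negative at $\eta=1$. It thus vanishes at a unique $\eta(b_2)$, which is continuous in $b_2$.

At $b_2=0$ the $\nu$ component equals $\kappa d'/\sqrt{2\pi}$ for every $\eta$. At $(b_2,\eta(b_2))$ it consequently equals
$$\kappa d'/\sqrt{2\pi}+\bar\mu b_2\qquad\text{for some }\bar\mu\in[\mu,M].$$
This is positive at $b_2=0$ and negative at $b_2=-\rho d$. By continuity it has a zero, at which
$$|b_2|\ge\kappa d/(2\sqrt{2\pi}M).$$
By rotational invariance, the same pair $(b_2,\eta)$ works for every $\nu$. We obtain laws $P_\nu\in\mathcal P$ with minimizers exactly $b_1e_1+b_2\nu$.

Let $\bar P$ be the law obtained by replacing both $Q_1$ and $Q_2$ by their average. Condition on $w_2,\dots,w_p$, and let $a$ be the conditional probability that $\langle\nu,x\rangle>0$. The conditional densities of $(w_1,y)$ under $P_\nu$ and $\bar P$ differ by $\kappa(a-1/2)(q_1-q_2)$. The density under $\bar P$ is at least $\kappa(q_1+q_2)/2$. Hence the chi-square divergence for one observation is at most
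$$\frac\kappa2\int\frac{(q_1-q_2)^2}{q_1+q_2}\le\kappa H^2\le\frac\kappa N .$$
The Kullback–Leibler divergence of the observed sample from its law under $\bar P$ is then at most $\kappa k\log(ep/k)$.

The Varshamov–Gilbert bound and its sparse version provide a set $\mathcal V$ of at least two admissible vectors $\nu$, at mutual distance at least $c$, with $\log|\mathcal V|\ge ck\log(ep/k)$. Take $\kappa$ small enough. Fano's inequality, or Pinsker's inequality if $|\mathcal V|=2$, shows that every test among these laws has maximal error at least $1/4$ (Tsybakov, 2009, Chapter 2). Hence $\mathcal R\ge c|b_2|\ge cd$, and so $\mathcal R\ge c\Omega_0$.

*The term $\Omega_1$.* Now take $H\le n^{-1/2}$ and $d=E_1(tg_b)-E_2(tg_b)>0$. Put $b_1=b-\rho d$ as before, so that $d'=E_1(tg_{b_1})-E_2(tg_{b_1})\in[d/2,3d/2]$. Let
$$P_i(\cdot\mid x)=(1-\kappa)B_\eta(\cdot\mid x_1)+\kappa Q_i(\cdot\mid x_1),\qquad i=1,2 .$$
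By (4), we can choose $\eta$ so that $P_1$ has minimizer $b_1e_1$. Then $S_{P_2}(b_1e_1)=-\kappa d'e_1$. The minimizer under $P_2$ is therefore $(b_1+b_2)e_1$, with
$$\kappa d'/M\le b_2\le\kappa d'/\mu\le\rho d .$$
Both laws lie in $\mathcal P$. By convexity and subadditivity, the squared Hellinger distance between the observed samples is at most $\kappa\le1/2$. The two-point bound gives $\mathcal R\ge cd$, and so $\mathcal R\ge c\Omega_1$. ∎

### A.4 Proof of Lemma 2.2.1

We use the classical facts (Olver et al., 2010, Chapter 18)
$$|\mathfrak h_j|\le1,\qquad x\mathfrak h_j=\sqrt{(j+1)/2}\,\mathfrak h_{j+1}+\sqrt{j/2}\,\mathfrak h_{j-1}, \tag{5}$$
and Mehler's formula
$$\sum_je^{-\theta(j+1/2)}\mathfrak h_j(x)\mathfrak h_j(x')=\frac{\exp\{-\frac12(x^2+x'^2)\coth\theta+xx'/\sinh\theta\}}{\sqrt{2\pi\sinh\theta}} .$$
By (5) and Cauchy–Schwarz with weight $1+x^2$, we have $\|\psi_j\|_1\le C\sqrt{j+1}$.

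Let $t'$ be a conditionally independent copy of $t$ given $z$. The pair $(t,t')$ is standard bivariate normal with correlation $1/\cosh\theta$. Mehler's formula shows that its density is
$$\sum_j\Lambda_j\psi_j(t)\psi_j(t'),\qquad \Lambda_j=\sqrt{\frac{1+e^{-2\theta}}{4\pi}}\;e^{-\theta j}.$$
So $\bar\psi_j(z)=E\{\psi_j(t)\mid z\}$ satisfies
$$E\bar\psi_j^2=\Lambda_j,\qquad E\{\bar\psi_j(z)\mid t\}=\Lambda_j\psi_j(t)/\varphi(t). \tag{6}$$

*Lower bound.* Fix $b,y,y',j$ and put $a=\lambda^{-1/2}m_j$. Let $Q_1$ give the responses $y$ and $y'$ the conditional probabilities $\{1+a\psi_j(t)\}/2$ and $\{1-a\psi_j(t)\}/2$. Let $Q_2$ interchange these probabilities. Then
$$H^2=2E\{1-(1-a^2\bar\psi_j^2)^{1/2}\}\le2a^2\Lambda_j\le1/N,$$
while $E_1g_b-E_2g_b=aE[\{g_b(t,y)-g_b(t,y')\}\psi_j(t)]$. Hence $\Omega_0\ge\lambda^{-1/2}c_jm_j$.

*Upper bound.* We may assume that the series in the lemma is finite. Fix $y_0\in\mathcal Y$. Subtracting $g_b(t,y_0)$ from $g_b$ changes neither modulus. Expand
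$$\{g_b(t,y)-g_b(t,y_0)\}\varphi(t)=\sum_ja_j(y)\psi_j(t),\qquad |a_j(y)|\le c_j .$$
The series converges uniformly. If $|a(y)|\le1$ and $H\le N^{-1/2}$, then (2) and (6) give
$$\big|(E_1-E_2)\{a(y)\psi_j(t)/\varphi(t)\}\big|\le2\min\{\|\psi_j\|_1,(N\Lambda_j)^{-1/2}\}\le C\sqrt{j+1}\,m_j .$$
Summing over $j$ bounds $\Omega_0$. For $\Omega_1$, use the recurrence in (5), together with $m_{j+1}\le Cm_j$ and $n\ge N$. This costs one more factor $\sqrt{j+1}$. Theorem 2.1.1 completes the proof. ∎

### A.5 Proof of Theorem 2.2.1

Functions of $t$ alone have the same mean under all laws in $\mathcal Q$. Hence
$$(E_1-E_2)g_b=-(E_1-E_2)y,\qquad (E_1-E_2)(tg_b)=-(E_1-E_2)(zy).$$
By (2), $\Omega_0+\Omega_1\le CN^{-1/2}$. Theorem 2.1.1 gives both bounds. ∎

### A.6 Proof of Theorem 2.2.2

Put $J=(\log N)/\theta$, so that $m_j=1$ for $j\ge J$. Put also $D=1+\lambda^2=2/(1-e^{-2\theta})$. The Hermite generating function is
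$$\sum_j\mathfrak h_j(x)\frac{\zeta^j}{\sqrt{j!}}=\pi^{-1/4}\exp(-x^2/2+\sqrt2\zeta x-\zeta^2/2).$$
For a bounded function $\Delta$, let $a_j=E\{\Delta(t)\psi_j(t)\}$. Completing the square gives the entire function
$$F(\zeta)=\sum_j\frac{a_j\zeta^j}{\sqrt{j!}}=K\exp(e^{-2\theta}\zeta^2/2)\,(\Delta*\varphi_{1/D})(\sqrt2\lambda\zeta/D), \tag{7}$$
where $K=\pi^{-1/4}\sqrt{\lambda/D}\le1$. We write $\zeta=\zeta_1+i\zeta_2$.

Take $\Delta(t)=\Phi\{(bt-y)/h\}$. The last factor in (7) is $\Phi(A_b\zeta-y'')$, where $y''$ is real and
$$A_b^2=\frac{2\lambda^2b^2}{D(Dh^2+b^2)}\le A_r^2=e^{-2\theta}+q,\qquad q=\frac{h^2+r^2-\lambda^2h^2}{h^2+r^2+\lambda^2h^2}.$$
Since $\tanh\theta\tanh(\theta/2)=\sigma^2/(1+\sigma^2)$, the difference $q-e^{-\theta}$ has the sign of $\sigma r-h$. When $h\le\sigma r$, we have $q=e^{-2\alpha\theta}$. This proves the statements about $\alpha$.

*Upper bound.* Integrating $\varphi$ along a horizontal line shows that $|\Phi(a+ia')|\le e^{a'^2/2}$. Hence
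$$|F(\zeta)|\le\exp\{(e^{-2\theta}\zeta_1^2+q\zeta_2^2)/2\}.$$
Let $q_*=\max(q,e^{-2\theta})$. Cauchy's estimate on $|\zeta|^2=j/q_*$ and Stirling's formula give
$$c_j\le C(j+1)^{1/4}q_*^{j/2}.$$
If $h>\sigma r$, then $q_*e^\theta<1$ and Lemma 2.2.1 gives $\mathcal R\le CN^{-1/2}$. Theorem 2.1.1 supplies the matching lower bound. If $h\le\sigma r$, then
$$\mathcal R\le C\sum_j(j+1)^{5/4}e^{-\alpha\theta j}m_j\le CN^{-\alpha}(\log N)^{9/4}.$$

*Lower bound for $h\le\sigma r$.* In the definition of $c_j$, take $b=r$, $y=0$ and $y'\to\infty$. This gives $c_j\ge|a_j|$ for $\Delta(t)=\Phi(rt/h)$. For this $\Delta$, formula (7) implies
$$F'(\zeta)-e^{-2\theta}\zeta F(\zeta)=\frac{KA_r}{\sqrt{2\pi}}e^{-q\zeta^2/2}.$$
Comparing coefficients at an even index $j\ge2$, we find
$$\big|\sqrt{j+1}\,a_{j+1}-e^{-2\theta}\sqrt j\,a_{j-1}\big|=\frac{KA_r}{\sqrt{2\pi}}\,q^{j/2}\Big\{2^{-j}\binom j{j/2}\Big\}^{1/2}\ge\frac{cq^{j/2}}{\sqrt{j+1}} .$$
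Thus $\max(c_{j-1},c_{j+1})\ge ce^{-\alpha\theta j}/(j+1)$. Take the smallest even $j\ge J+1$ and apply Lemma 2.2.1. ∎

### A.7 Proof of Theorem 2.2.3

For the smooth hinge loss, $g_b(t,1)-g_b(t,-1)=\Delta_b(t)=-1+U(bt)$, where
$$U(t)=\frac{t-1}{2\sqrt{(t-1)^2+s^2}}-\frac{t+1}{2\sqrt{(t+1)^2+s^2}} .$$
On each strip $|\operatorname{Im}t|\le s'<s$, the function $U$ is analytic, bounded and $O(|t|^{-3})$. Keep $J$ and $D$ as in A.6, and put
$$W=\lambda\sqrt{2J},\qquad \mathcal E=\min\{\tfrac12\log N,\ sW/r\}.$$
Part (a) asserts that $\log(1/\mathcal R)\sim\mathcal E$.

*Reduction.* The risk $\mathcal R$ is nondecreasing in $\sigma$, since noise can be added to the data. Also $\mathcal R\ge cN^{-1/2}$, and $\mathcal E=\frac12\log N$ whenever $\sigma^2\le s^2/(r^2\log N)$. It thus suffices to prove (a) for
$$s^2/(r^2\log N)\le\sigma^2\le\sigma_0^2 .$$
In this range $\theta\asymp\sigma$, $D\asymp1/\sigma$ and $W\asymp\sqrt{\log N}/\sigma$. Therefore, uniformly,
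$$D+\log J=o(\mathcal E),\qquad W=o(J). \tag{8}$$

*Upper bound in (a).* Fix $0<\tau<s/r$. In (7), with $\Delta=\Delta_b$, move the convolution integral to the line $\operatorname{Im}t=\pm\tau$, with the sign of $\zeta_2$. This gives
$$|F(\zeta)|\le C_\tau\exp\{|\zeta|^2/2-\zeta_1^2/D-\sqrt2\lambda\tau|\zeta_2|+D\tau^2/2\}.$$
On the circle $|\zeta|^2=j$ we have $|\zeta_2|\ge\zeta_2^2/\sqrt j$. Hence
$$\zeta_1^2/D+\sqrt2\lambda\tau|\zeta_2|\ge\min(j/D,\ \tau\lambda\sqrt{2j}),$$
and Cauchy's estimate yields
$$c_j\le C_\tau(j+1)^{1/4}e^{D\tau^2/2}\big(e^{-\tau\lambda\sqrt{2j}}+e^{-j/D}\big). \tag{9}$$

Insert (9) into Lemma 2.2.1. On $[0,J]$, the logarithms of $m_je^{-\tau\lambda\sqrt{2j}}$ and $m_je^{-j/D}$ are convex in $j$, so they are largest at an endpoint. The sums over $j>J$ are bounded by comparison with integrals. We obtain
$$\mathcal R\le C_\tau J^3e^{D\tau^2/2}\big(N^{-1/2}+e^{-\tau W}+N^{-1/(D\theta)}\big).$$
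If $\theta\le1/2$, then $1/(D\theta)=(1-e^{-2\theta})/(2\theta)>1/2$. If $\theta>1/2$, then $1/(D\theta)\ge c$ while $\mathcal E=O(\sqrt{\log N})$. In both cases the last term is at most $e^{-\mathcal E}$ for large $N$. Using (8) and letting $\tau\uparrow s/r$ gives $\log(1/\mathcal R)\ge(1-o(1))\mathcal E$.

*Lower bound in (a).* Let
$$\Gamma(\omega)=\int\Delta_r(t)\varphi(t)e^{i\omega t}\,dt .$$
The function $\Delta_r\varphi$ continues analytically to the upper half-plane, cut along the vertical rays above $t_\pm=(\pm1+is)/r$. Near these points it equals $A_\pm(t-t_\pm)^{-1/2}+O(1)$, with $A_\pm\ne0$.

Move the contour to height $s/r+1$, passing around the two cuts. The horizontal parts contribute $O(e^{-(s/r+1)\omega})$. Watson's lemma on the cuts gives, as $\omega\to\infty$,
$$\Gamma(\omega)=\omega^{-1/2}e^{-s\omega/r}\{B_+e^{i\omega/r}+B_-e^{-i\omega/r}+o(1)\},\qquad B_\pm\ne0 .$$
This expansion does not involve $\sigma$. The two phases align somewhere in every closed interval of length $\pi r$. So, for fixed $\delta>0$ and large $N$, there is $\omega\in[(1+\delta)W,(1+\delta)W+\pi r]$ with
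$$|\Gamma(\omega)|\ge\exp\{-(1+\delta+o(1))sW/r\}. \tag{10}$$

Let $a_j$ be the coefficients of $\Delta_r$ in (7). The Hermite functions are eigenfunctions of the Fourier transform, so
$$|\Gamma(\omega)|\le\sqrt{2\pi/\lambda}\sum_j|a_j|\,|\mathfrak h_j(\omega/\lambda)| . \tag{11}$$

To control the small indices, put $x_j=\sqrt{2j+1}$, so that $\mathfrak h_j''=(x^2-x_j^2)\mathfrak h_j$. On $x\ge x_j$, the function $\mathfrak h_j'^2-(x^2-x_j^2)\mathfrak h_j^2$ decreases to zero and $\mathfrak h_j\mathfrak h_j'$ increases to zero. Therefore $(\mathfrak h_j^2)'\le-2(x-x_j)\mathfrak h_j^2$, and
$$|\mathfrak h_j(x)|\le e^{-(x-x_j)^2/2}\qquad(x\ge x_j).$$
For large $N$, the terms with $j\le J$ in (11) thus total at most $CJe^{-\delta^2J/2}$. By (8) and (9), both this total and the total over $j>J^2$ are $o(e^{-C'W})$ for every fixed $C'$.

Comparing with (10), some $j\in(J,J^2]$ has
$$c_j\ge|a_j|\ge\exp\{-(1+\delta+o(1))sW/r\}.$$
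For this index $m_j=1$, and $\log\lambda=o(\mathcal E)$. Apply Lemma 2.2.1, recall that $\mathcal R\ge cN^{-1/2}$, and let $\delta\downarrow0$. This proves (a).

*Part (b).* Contour shifting gives $U(t)=\int e^{i\omega t}\hat U(\omega)\,d\omega$ with $|\hat U(\omega)|\le C_{s'}e^{-s'|\omega|}$ for every $s'<s$. We use the identity
$$E(e^{i\omega z+\sigma^2\omega^2/2}\mid t)=e^{i\omega t}$$
and its derivative in $\omega$. Together with (2), they show that for $a\in\{0,1\}$, $0\le b\le r$ and $H\le N^{-1/2}$,
$$\big|(E_1-E_2)[\mathbf 1\{y=1\}t^ae^{i\omega bt}]\big|\le C(1+|\omega|)\min\{1,N^{-1/2}e^{\sigma^2r^2\omega^2/2}\}.$$
Since $\min(\log N,\sigma^2r^2\omega^2)\le\sigma r|\omega|\sqrt{\log N}$, it follows that
$$\Omega_0+\Omega_1\le C_{s'}N^{-1/2}\Big[1+\int(1+|\omega|)\exp\Big\{-\Big(s'-\frac{\sigma r\sqrt{\log N}}2\Big)|\omega|\Big\}d\omega\Big].$$
If $\sigma^2\log N\le(1-\delta)4s^2/r^2$, choose $s'\in(s\sqrt{1-\delta},s)$. The integral is then bounded, which proves the first claim.

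For the second claim, apply (a) at $\sigma^2=(1+\delta)4s^2/(r^2\log N)$, where $\theta\tanh\theta\sim2\sigma^2$. Then use monotonicity in $\sigma$. ∎

*Proof of Remark 2.2.2.* The lower bound in (a) uses $b=r$. The construction in A.3 then has $b_1\ge r/2$ and $|b_2|\ge\exp(-C_\sigma\sqrt{\log N})$. For $k=2$, take $\mathcal V=\{\pm e_2,\dots,\pm e_p\}$. The minimizers have distinct sign vectors, so the testing bound in A.3 applies. ∎
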